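# On non-convergence as a cause of generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weights of a network trained with a constant learning rate often keep moving forever. We prove that this motion can be the reason the network generalizes. We consider a small encoder followed by a head that may be large enough to fit arbitrary labels. Along every training orbit, we bound the time-averaged generalization gap by the number of slow modes of a transfer operator that predicts the present features of a test point from its past features. The bound needs no injected noise, smoothness, ergodicity or algorithmic stability, and it does not grow with training time. For a narrow linear first layer, it is an explicit function of the two-time autocorrelation of the weights. At width one it is optimal up to a logarithm, and it can remain informative until the head has as much memory as the inputs have coordinates. Finally, we prove that two algorithms sustain the required motion forever: SGD with normalized first-layer updates, and slightly perturbed full-batch gradient descent on a multiscale loss.

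## 1 Introduction

In deep learning, the training loss often levels off while the weights continue to move (Cohen et al., 2021; Zhang et al., 2022). Chandramoorthy et al. (2022) proposed judging such training by its time averages, and showed that stability of these averages implies generalization. They also suggested that faster decay of correlations, measured by the spectrum of a reduced transfer operator, should mean a smaller generalization gap. The step from the correlations of an observed run to its gap was left as a heuristic.

Existing time-uniform guarantees rely on contraction, on added noise, or on information terms that one orbit does not determine. They do not explain how a moving network could generalize when the same network at rest would overfit. We give such a mechanism. To memorize, the upper layers must know where each training point will lie in feature space at the next step. If the features keep moving unpredictably, this requires far more memory than storing the labels.

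**Contributions.** Section 3 defines the *number of slow modes* $N$ of an orbit and proves a distribution-free generalization bound in terms of it. Section 4 treats a linear first layer of fixed width on $d$-dimensional inputs with a Gaussian component. For $n$ samples and a head with memory $M$, the bound reads

$$\text{time-averaged gap}\;\lesssim\;\sqrt{\frac{d\log n+M/T+N}{n}}.$$

Here $N$ is computed from the autocorrelation of the first layer over $T$ steps, and $T$ can be of order $d$. We show that all three terms are needed. Sustained motion therefore raises the memory required for overfitting from order $n$ to order $nd$.

Section 5 verifies the dynamical condition for two algorithms. For example, normalized SGD with step size $\eta$ and weight decay $\lambda$ on a first layer of width $k$ has $N\lesssim(\eta\lambda)^{-k}$ at nearly all times, whatever the head does.

The main difficulty is that the motion is not true noise. Given the data, it may be fully deterministic, and after $d$ steps the past features can determine the inputs. We use instead that the algorithm has finitely many states, and restart the analysis every $T$ steps from all states at once. A restart costs $M$ once per block, while every step in the block supplies $n$ conditionally independent variables.

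### 1.1 Related work

**Time-uniform generalization.** Zhu et al. (2023) prove uniform-in-time stability using contraction or added noise. Mou et al. (2018) and Harel et al. (2025) use Langevin noise or a Gibbs potential, and Dupuis et al. (2025) compare training with a data-independent Markov chain. Camuto et al. (2021) and Tuci et al. (2026) bound the gap using the dimension of an invariant measure or attractor. The latter cover chaotic training, but their bound also contains a mutual information between the attractor and the sample. Ours has no such unknown term.

**Information bottleneck.** Shwartz-Ziv and Tishby (2017) argued that late-stage diffusion of the weights compresses representations, and Shwartz-Ziv et al. (2019) proposed a bound of order $\sqrt{2^I/n}$, where $I$ is the information between input and features. For deterministic networks this quantity is typically infinite (Saxe et al., 2018). Rigorous versions use finite alphabets, binning or randomized layers (Shamir et al., 2010; Kawaguchi et al., 2023; He and Goldfeld, 2024). We obtain a term of the proposed form for deterministic networks, with $I$ replaced by the information between past and present features. This is a predictive information in the sense of Bialek et al. (2001). An analogy between representational drift and dropout was drawn by Aitken et al. (2022).

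**Techniques.** Cutting a computation into blocks and taking a union bound over memory states is the method of Borodin and Cook (1982). Related counting appears in adaptive data analysis (Dwork et al., 2015) and memory-limited optimization (Marsden et al., 2022). Our estimates for empirical mixtures are standard soft-covering calculations (Wyner, 1975; Goldfeld et al., 2020). Theorem 5 uses Gaussian conditioning (Bayati and Montanari, 2011; Bolthausen, 2014) and the multiscale losses of Kong and Tao (2020), who left their implications for generalization open. The scale $nd$ also appears in the law of robustness of Bubeck and Sellke (2021).

## 2 Training as a finite-state dynamical system

### 2.1 Learning with an encoder and a head

The training set $S=(z_1,\dots,z_n)$, with $n\ge2$, consists of i.i.d. pairs $z_i=(x_i,y_i)\sim\mathcal D$. Labels lie in a finite set $\mathcal Y$. The weights are $w=(\theta,a)$, where $\theta\in\Theta$ is the *encoder* and $a\in\mathcal A$ is the *head*, including the head's optimizer state. The encoder produces features $\Phi(\theta,z)$ in a standard Borel space. We count the label as part of the features. Performance is measured by

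$$\ell(z,w)=f(w,\Phi(\theta,z))\in[0,1],$$

which need not be the loss used for training. All maps are measurable. We write $u_t(z)=\Phi(\theta_t,z)$.

**Assumption 1.** We have $\log|\Theta|\le p$ and $\log|\mathcal A|\le M$, with $p\ge1$. The head is updated by a fixed rule

$$a_{t+1}=F\big(a_t,\theta_t,u_t(z_1),\dots,u_t(z_n),\omega_t\big),\tag{1}$$

where the $\omega_t$ are i.i.d., independent of $S$, and possibly constant.

The first condition says that weights are stored in finite precision. The second holds for backpropagation whenever no connection bypasses the features, since gradients of the upper layers then depend on the data only through the features. The variable $\omega_t$ may select a minibatch.

An *orbit* is any sequence $(\theta_t,a_t)_{t\ge1}$ in $\Theta\times\mathcal A$ that satisfies (1). The encoder updates and the initial state may depend on $S$ in any way.

We are interested in $p\ll n\ll M$. A lookup table with $O(n\log n)$ bits fits arbitrary labels on bounded scalar features that are $n^{-O(1)}$ apart. No useful bound can then hold uniformly over the weights.

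### 2.2 Time averages

Define

$$\mathrm{gap}_t=\Big|\mathbb E_{z\sim\mathcal D}\,\ell(z,w_t)-\frac1n\sum_{i=1}^n\ell(z_i,w_t)\Big|,\qquad \langle q_t\rangle=\limsup_{L\to\infty}\frac1L\sum_{t=1}^Lq_t.$$

If the time averages of the losses exist, as Chandramoorthy et al. (2022) assume, then $\langle\mathrm{gap}_t\rangle$ bounds the difference between their population and empirical risks. We do not need that assumption. Throughout, probability bounds refer to $S$, and conclusions hold almost surely in $(\omega_t)$.

## 3 Unpredictable features imply generalization

### 3.1 The number of slow modes

Fix an integer $T\ge1$ and divide time into consecutive *blocks* of length $T$. Freeze the encoders along an orbit and draw a fresh point $z\sim\mathcal D$. Let $\nu_t$ be the law of $u_t(z)$. Let $P_t(z,\cdot)$ be its conditional law given the earlier features $u_s(z)$ in the same block. This kernel is a transfer operator on feature space.

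**Definition 1.** If $P_t(z,\cdot)$ has a density $\pi_t(z,\cdot)$ with respect to $\nu_t$ for almost every $z$, the *number of slow modes* is

$$N_t=\Big(\int\big(\mathbb E_z\,\pi_t(z,u)^2\big)^{1/2}\,\nu_t(du)\Big)^2.$$

Otherwise $N_t=\infty$.

The quantity $\log N_t$ is the order-two mutual information of Sibson (1969) between past and present features. When the operator $h\mapsto P_th$ is Hilbert–Schmidt on $L^2(\nu_t)$, with singular values $1=\rho_0\ge\rho_1\ge\cdots$, Jensen's inequality gives $N_t\le\sum_j\rho_j^2$. This explains the name. For a frozen encoder with continuous features, $N_t$ is infinite after the first step of each block.

### 3.2 Consequences for learning

**Theorem 1.** Under Assumption 1, for any $\mathcal D$, $T$ and $\delta\in(0,1)$, with probability at least $1-\delta$ every orbit satisfies

$$\langle\mathrm{gap}_t\rangle\le\Big\langle\min\Big\{1,\sqrt{N_t/n}\Big\}\Big\rangle+3\sqrt{\frac{pT+M/T+\log(2/\delta)}{n}}.$$

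The proof is in Appendix A. It shows that the training loss behaves as if every feature had been redrawn from $P_t$ just before the head was evaluated. For deterministic algorithms, it gives the bound for the average over each individual block.

The choice $T=1$ recovers parameter counting. For $M\ge p$, the choice $T=\lceil\sqrt{M/p}\,\rceil$ replaces the parameter count by $N_t+\sqrt{pM}$, up to constants. The gap can therefore vanish even when $M\gg n$.

## 4 Autocorrelation interpretation of the bound

### 4.1 Bounding the gap by two-time correlations

Now let the encoder be a linear layer of width $k$, so that $\theta\in\mathbb R^{d\times k}$ and $\Phi(\theta,z)=(\theta^\top x,y)$.

**Assumption 2.** The input is $x=x^\circ+\xi$, where $\xi\sim\mathcal N(0,\Gamma)$ is independent of $(x^\circ,y)$. Moreover $\mathbb E|x|^2<\infty$, and $\mathbb E\exp((v\cdot x)^2/K^2)\le2$ whenever $\mathbb E(v\cdot x)^2=1$.

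The relation between $x^\circ$ and $y$ is arbitrary. Define the two-time autocorrelation and the second moment of the features by

$$c(s,t)=\theta_s^\top\Gamma\theta_t,\qquad\Lambda_t=\theta_t^\top\mathbb E[xx^\top]\theta_t.$$

Let $\Sigma_t$ be the conditional covariance of $\theta_t^\top\xi$ given the earlier $\theta_s^\top\xi$ in the block, with the encoders frozen. It is a Schur complement of the matrix $(c(s,t))$. Set

$$\bar N_t=|\mathcal Y|\sqrt{\det\Lambda_t/\det\Sigma_t},$$

with $\bar N_t=\infty$ if $\Sigma_t$ is singular. For $k=1$, the square root is the amplitude of the feature divided by the amplitude of its unpredictable part.

**Theorem 2.** Under Assumptions 1 and 2, there is $C=C(k,K)$ such that, for any $T$ and $\delta\in(0,1)$, with probability at least $1-\delta$ every orbit satisfies

$$\langle\mathrm{gap}_t\rangle\le C\Big\langle\min\Big\{1,\sqrt{\bar N_t/n}\Big\}\Big\rangle+C\sqrt{\frac{p+d\log(n/\delta)+M/T}{n}}.$$

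The proof is in Appendix B. The term $pT$ of Theorem 1 disappears because the Gaussian transfer operators form a family with $O(dk)$ parameters, whatever the block length.

As an example, take $k=1$ and $\Lambda_t\le1$. Suppose that within each block $c(s,t)=q+v\rho^{|t-s|}$, with $q\ge0$, $v>0$ and $0\le\rho<1$. This is the covariance of a frozen component plus an autoregressive process, so $\Sigma_t\ge v(1-\rho^2)$. The first term of Theorem 2 is then at most

$$C\sqrt{|\mathcal Y|}\,\big(n^2v(1-\rho)\big)^{-1/4}.$$

Faster decay of correlations along the observed orbit gives a smaller bound.

### 4.2 Optimality

**Theorem 3.** Let $k=1$, $x\sim\mathcal N(0,I_d)$ and $\Gamma=I_d$, and let $y$ be an independent uniform sign. Let $1\le T\le d/2$ and $M,N\ge1$. There is a classifier and an algorithm satisfying Assumption 1 with $p=2d$, and for each $S$ an orbit, such that $\bar N_t\le3N$ at all times and, for the 0–1 loss,

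$$\mathbb E\langle\mathrm{gap}_t\rangle\ge c\min\Big\{1,\sqrt{\frac{d+M/T+\min(M,N)}{n}}\Big\}.$$

Here $c>0$ is a universal constant.

The constructions are in Appendix C. For $N\le M$ they match Theorem 2 up to a factor $\sqrt{\log n}$. In particular, suppose $T\asymp d$ and $N+d\log n=o(n)$. Then the worst-case gap over such orbits tends to zero if and only if $M=o(nd)$.

## 5 Algorithms that provably keep moving

We now remove the condition on the orbit for two algorithms. In this section $x\sim\mathcal N(0,I_d)$, and the law of $y$ given $x$ depends only on the projection of $x$ onto a subspace $E$ of dimension $r$. Assumption 2 holds with $K=2$ and with $\Gamma$ the projection onto $E^\perp$. The head and its update rule are arbitrary, subject to Assumption 1. We take $\eta,\lambda>0$ with $\eta\lambda\le1$.

### 5.1 SGD with normalized updates

At each step, draw a uniformly random minibatch of $b$ distinct indices and set

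$$\theta_{t+1}=\mathrm{round}\big[(1-\eta\lambda)\theta_t-\eta Q_t\big].\tag{2}$$

Rounding is to a grid of mesh $\eta/n$. The matrix $Q_t\in\mathbb R^{d\times k}$ has orthonormal columns in the span of the minibatch inputs, and may depend on the data, the past and the current minibatch.

The first-layer minibatch gradient has its columns in this span. So $Q_t$ can be its polar factor, completed within the span when the gradient is rank deficient. This is normalized SGD for $k=1$, and the exact Muon update without momentum for general $k$ (Jordan et al., 2024).

**Theorem 4.** There are $c,C>0$, depending only on $k$, $r$ and $|\mathcal Y|$, with the following property. If $k\le b\le cd/\log n$, then with probability at least $1-2/n$, from every initial state on the grid with $\|\theta_1\|\le2/\lambda$, algorithm (2) satisfies

$$\langle\mathrm{gap}_t\rangle\le C\sqrt{\frac{(d+bM/d)\log n+(\eta\lambda)^{-k}}{n}}.$$

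The proof is in Appendix D. For instance, with $d=n^{0.9}$, $b=n^{0.1}$ and $\eta\lambda$ fixed, the gap vanishes for heads with $n^{1.7}$ bits. With a frozen first layer, a head of this size can fit arbitrary labels.

### 5.2 Full-batch gradient descent

Let $k=1$, and let $\psi(v)=4\,\mathrm{dist}(v,\mathbb Z)-1$ be the triangle wave. Suppose the derivative of the training loss with respect to the feature is

$$g(a,u,y)=g_0(a,u,y)+\psi(u/\varepsilon),$$

where $|g_0|\le1$ and $g_0$ is $(1/\varepsilon)$-Lipschitz in $u$. Such a loss is a smooth loss plus ripples of height $O(\varepsilon)$. The update is

$$\theta_{t+1}=\mathrm{round}\Big[(1-\eta\lambda)\theta_t-\frac\eta n\sum_{i=1}^ng(a_t,\theta_t\cdot x_i,y_i)\,x_i+\sigma\omega_t\Big],\tag{3}$$

where $\omega_t$ is uniform in the unit ball and the grid has mesh $\sigma/(2\sqrt d)$.

**Theorem 5.** Fix $A\ge1$. Let $\sqrt n\le d\le n/\log n$ and $n^{-A}\le\varepsilon,\sigma\le\eta\sqrt{d/n}/256$. With probability at least $1-3/n$, from every initial state on the grid, algorithm (3) satisfies

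$$\langle\mathrm{gap}_t\rangle\le C\Big(\sqrt{\frac{d\log n}{n}}+\frac{M\log n}{d^2}\Big),$$

where $C$ depends only on $A,\eta,\lambda,r$ and $|\mathcal Y|$.

The perturbation serves only to start the motion, and may have size $n^{-100}$. Motion of that size would give a vacuous bound in Theorem 2. Appendix E shows that the gradient dynamics amplifies it to unpredictable motion of size at least a constant times $\sqrt{d/n}$, and sustains that motion at nearly all times.

## 6 Discussion and conclusion

*One orbit suffices.* A stability argument compares runs on different datasets. Theorems 1 and 2 use the correlations of the run that was performed, and they allow any number of attractors.

*The kind of motion matters.* A short cycle is predictable, and a head can memorize each of its phases. Our bounds are correctly vacuous there. They concern two-time correlations of features, and make no claim about the time-averaged autocorrelation of the scalar test loss.

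*Limitations.* The encoder must be small, and $\bar N_t$ is generally exponential in its width. The results therefore cover large networks with a narrow early layer, not networks that are wide throughout. They bound the generalization gap and do not show that the training loss is small. We also do not know the optimal dependence on $T$ in the distribution-free setting.

## A Proof of Theorem 1

Write $\omega=(\omega_1,\dots,\omega_T)$, and let $\omega^{(l)}$ be the randomness of block $l$.

**Lemma 1 (Restart).** Let $\mathcal J$ be a finite set, and let $Y_j(S,\omega)\ge0$ satisfy $\mathbb Ee^{Y_j}\le2^T$ for each $j\in\mathcal J$. With probability at least $1-\delta$, every sequence $j_1,j_2,\ldots\in\mathcal J$ satisfies

$$\limsup_{L\to\infty}\frac1L\sum_{l=1}^LY_{j_l}(S,\omega^{(l)})\le\log|\mathcal J|+T+\log(1/\delta).$$

*Proof.* Put $Z=\sum_je^{Y_j}$, so that $0\le Y_j\le\log Z$. By Markov's inequality, $\mathbb E_\omega Z\le|\mathcal J|2^T/\delta$ with probability at least $1-\delta$. For such $S$, the strong law shows that the averages of $\log Z(S,\omega^{(l)})$ converge to $\mathbb E_\omega\log Z\le\log\mathbb E_\omega Z$. ∎

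In the next lemma, $P_t$ may also be conditioned on a fixed function $z^\circ$ of $z$. For Theorem 1, $z^\circ$ is constant. Define

$$\Delta_t=\frac1n\sum_{i=1}^n\Big[f(w_t,u_t(z_i))-\int f(w_t,u)P_t(z_i,du)\Big],\qquad e_t=\mathrm{TV}\Big(\frac1n\sum_{i=1}^nP_t(z_i,\cdot),\ \nu_t\Big).$$

Since $0\le f\le1$,

$$\mathrm{gap}_t\le|\Delta_t|+e_t.\tag{4}$$

**Lemma 2 (Resampling).** With probability at least $1-\delta$, every orbit satisfies

$$\langle|\Delta_t|\rangle\le\sqrt{\frac{p+M/T+1+\log(1/\delta)}{n}}.$$

*Proof.* Fix $j=(a_1,\theta_1,\dots,\theta_T)\in\mathcal J=\mathcal A\times\Theta^T$, and define $a_2,\dots,a_T$ by (1). Let $\mathcal F_t$ be generated by $\omega$, the $z_i^\circ$, and the $u_s(z_i)$ for $s<t$. Then $w_t$ is $\mathcal F_t$-measurable and $\Delta_t$ is $\mathcal F_{t+1}$-measurable.

Because $j$ is fixed, $\mathcal F_t$ reveals a fixed function of each sample separately. Given $\mathcal F_t$, the $u_t(z_i)$ are therefore independent with laws $P_t(z_i,\cdot)$. Hoeffding's lemma gives

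$$\mathbb E[e^{\tau\Delta_t}\mid\mathcal F_t]\le e^{\tau^2/(8n)}.$$

Integrating over $\tau\sim\mathcal N(0,2n)$ gives $\mathbb E[e^{n\Delta_t^2}\mid\mathcal F_t]\le\sqrt2$. Hence $Y_j=n\sum_{t\le T}\Delta_t^2$ satisfies the hypothesis of Lemma 1.

Every block of every orbit coincides with this construction for some $j$. Since $\log|\mathcal J|\le M+pT$, we obtain

$$nT\langle\Delta_t^2\rangle\le M+pT+T+\log(1/\delta).$$

The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Theorem 1.* The quantity $e_t$ does not involve the head. Fix the encoders of a block and a time $t$ with $N_t<\infty$. Since $\mathbb E_z\pi_t(z,u)=1$,

$$\mathbb Ee_t=\frac12\int\mathbb E\Big|\frac1n\sum_i\pi_t(z_i,u)-1\Big|\,\nu_t(du)\le\frac12\sqrt{N_t/n}.$$

Changing one sample changes $e_t$ by at most $1/n$. Apply McDiarmid's inequality and a union bound over the at most $Te^{pT}$ choices of encoders and time. With probability at least $1-\delta/2$, all of them satisfy

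$$e_t\le\min\big\{1,\sqrt{N_t/n}\big\}+\sqrt{\frac{pT+\log(2T/\delta)}{2n}}.$$

Combine this with (4) and Lemma 2 at level $\delta/2$. The stated constant follows from $\log T\le pT$ and $p+1\le2pT$. ∎

## B Proof of Theorem 2

Regard a sample as the triple $(x^\circ,\xi,y)$, and apply Lemma 2 at level $\delta/3$ with $z^\circ=(x^\circ,y)$. By (4), it remains to bound $e_t$ when $\bar N_t\le n$.

**Parametrizing the kernels.** Given $z^\circ$ and the earlier features, $\theta_t^\top x$ is Gaussian with covariance $\Sigma_t$ and a mean that is linear in $(x^\circ,\xi)$. Let $\zeta\in\mathbb R^{d'}$, with $d'\le2d$, be a linear whitening of $(x^\circ,\xi)$, so that $\mathbb E\zeta\zeta^\top=I$. Multiplying the features by $\Sigma_t^{-1/2}$ preserves total variation. Thus $e_t=e(B)$ for some $B\in\mathbb R^{d'\times k}$, where

$$e(B)=\mathrm{TV}\Big(\frac1n\sum_i\mathcal N(B^\top\zeta_i,I)\otimes\delta_{y_i},\ \ \mathbb E\big[\mathcal N(B^\top\zeta,I)\otimes\delta_y\big]\Big).$$

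The transformed feature $U=\Sigma_t^{-1/2}\theta_t^\top x$ has second moment $I+B^\top B$. Therefore

$$\bar N_t=N(B):=|\mathcal Y|\det(I+B^\top B)^{1/2}.$$

Let $\mathcal B$ be the set of matrices with $N(B)\le n$ that arise from some encoder sequence. It does not depend on $S$, and its elements satisfy $\|B\|\le n$.

**The mean of $e(B)$.** Fix $B\in\mathcal B$. Let $\varphi\le1$ be the standard Gaussian density on $\mathbb R^k$. Let $h(u,y')$ be the joint density of $(U,y)$ and $h(u)$ the density of $U$. Bounding a standard deviation by a second moment gives

$$\mathbb Ee(B)\le\frac1{2\sqrt n}\sum_{y'}\int\Big(\mathbb E\big[\mathbf 1_{y=y'}\,\varphi(u-B^\top\zeta)^2\big]\Big)^{1/2}du.$$

The inner expectation is at most $h(u,y')$, so

$$\mathbb Ee(B)\le\sqrt{|\mathcal Y|/n}\int\sqrt{h(u)}\,du.$$

Put $q(u)=u^\top(I+B^\top B)^{-1}u/(kK^2)$. Since $U$ is linear in $x$, Assumption 2 and Jensen's inequality give $\mathbb Ee^{q(U)}\le2$. Hence

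$$\Big(\int\sqrt h\Big)^2\le\int he^q\int e^{-q}\le2(\pi kK^2)^{k/2}\det(I+B^\top B)^{1/2}.$$

It follows that $\mathbb Ee(B)\le C\sqrt{N(B)/n}$.

**Uniformity in $B$.** Choose a $(\delta/n)$-net of $\mathcal B$ in operator norm, contained in $\mathcal B$, with at most $(3n^2/\delta)^{2dk}$ points. By McDiarmid's inequality, with probability at least $1-\delta/3$ every net point $B'$ satisfies

$$e(B')\le C\sqrt{N(B')/n}+C\sqrt{d\log(n/\delta)/n}.$$

By Markov's inequality, $\frac1n\sum_i|\zeta_i|\le3\sqrt{2d}/\delta$ with probability at least $1-\delta/3$. The total variation distance between two Gaussians with identity covariance is at most the distance between their means. So $\|B-B'\|\le\delta/n$ implies

$$|e(B)-e(B')|\le4\sqrt{2d}/n.$$

The singular values of $B$ and $B'$ differ by at most one, so $N(B')\le2^kN(B)$. The bound therefore extends to all of $\mathcal B$, which proves the theorem. ∎

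## C Proof of Theorem 3

Every classifier has population error $1/2$. It suffices to obtain each of the three terms separately and choose the largest. In each construction the head is constant along the orbit. The index $j(t)$ cycles through $T$ coordinates not used elsewhere in the encoder, and $\mathbf e_j$ denotes a coordinate vector. In all cases $|\Theta|\le T2^d\le e^{2d}$.

**The term $\min(M,N)$.** Let $m=\lfloor\min(M,N,n)\rfloor$ and $\theta_t=\mathbf e_1+\mathbf e_{j(t)}/m$. Then $\Sigma_t\ge m^{-2}$ and $\Lambda_t\le2$, so $\bar N_t\le3N$.

Divide $[0,1]$ into $m$ equal bins. For each bin, the head stores the majority label of the training points whose first coordinate lies in it, with ties resolved as $+1$. It predicts the entry of the bin containing $\theta_t\cdot x$, and predicts $+1$ outside $[0,1]$.

With probability bounded below, $x_{i1}$ and $\theta_t\cdot x_i$ lie in the same bin. If that bin contains $q$ other first coordinates, the correlation between $y_i$ and the prediction equals the probability that its vote is pivotal, which is at least $c/\sqrt{q+1}$. In all other cases the prediction is independent of $y_i$. Since $\mathbb E[q\mid x_i]\le n/m$, Jensen's inequality shows that the expected training error is at most $1/2-c\sqrt{m/n}$.

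**The term $M/T$.** We may assume $M\ge T$, since otherwise the term $d$ dominates. Let $\theta_t=\mathbf e_{j(t)}$, so that $\bar N_t=2$. Store one majority table with $m=\lfloor\min(M/T,n)\rfloor$ bins for each of the $T$ coordinates, and let $\theta_t$ select the table. The same calculation gives an expected gap of at least $c\sqrt{m/n}$.

**The term $d$.** Let $m=\min(\lfloor d/2\rfloor,n)$ and $Z_l=\sum_iy_ix_{il}$. Use the classifier $\mathrm{sign}(\theta_t\cdot x)$ with

$$\theta_t=m^{-1/2}\sum_{l\le m}\mathrm{sign}(Z_l)\,\mathbf e_l+\mathbf e_{j(t)}.$$

Then $\bar N_t\le2\sqrt2$. Given $(Z_l)_{l\le m}$, the margin $y_i\theta_t\cdot x_i$ is Gaussian with variance $2-1/n$ and nonnegative mean $\sum_l|Z_l|/(n\sqrt m)$. The $Z_l$ are independent $\mathcal N(0,n)$, so this mean exceeds $c\sqrt{m/n}$ with probability bounded below. The expected gap is again at least $c\sqrt{m/n}$. ∎

## D Proof of Theorem 4

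We may assume $d\le n$, $\eta\lambda\ge1/n$ and $n$ large, since otherwise the bound is trivial. The rounding error then has norm at most $\eta/4$, so $\|\theta_t\|\le2/\lambda$ for all $t$. Taking $\Theta$ to be the grid points in this ball gives $p\le Cd\log n$.

Let $V_t$ be spanned by $E$ and the columns of $\theta_s$ for $s\le t$ in the block of $t$. Write $\Pi_V$ and $\Pi_V^\perp$ for the projections onto a subspace $V$ and its complement. Then

$$\dim V_t\le r+kT,\qquad\Sigma_{t+1}\succeq\theta_{t+1}^\top\Pi_{V_t}^\perp\theta_{t+1}.\tag{5}$$

The second inequality also holds when $t$ ends a block, because $E\subseteq V_t$.

**A property of the data.** For $h\le d$, the singular values of a standard Gaussian $h\times d$ matrix lie within $\sqrt h+\tau$ of $\sqrt d$, except with probability $2e^{-\tau^2/2}$ (Vershynin, 2012, Corollary 5.35). Let $h_0=\lfloor d/(64\log n)\rfloor$, take $\tau=\sqrt d/4$, and apply a union bound. Except with probability $2e^{-d/64}\le1/n$, every matrix formed from at most $h_0$ inputs has all singular values in $[\sqrt d/2,2\sqrt d]$. Assume this event.

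Let $T$ be the largest integer for which $h=22(r+kT)$ satisfies $hb\le h_0$. The hypothesis on $b$ ensures that $T\ge1$ and $T\ge c'd/(b\log n)$.

**Most minibatches point in new directions.** Fix a subspace $V$ of dimension at most $r+kT$. Call a minibatch *bad* if its span contains a unit vector $v$ with $|\Pi_V^\perp v|<1/2$.

Suppose there are $h$ disjoint bad minibatches, with witnesses $v_1,\dots,v_h$. Each $v_j$ is a combination of its inputs with coefficient norm at most $2/\sqrt d$. The matrix with columns $v_j$ therefore has operator norm at most $4$. Hence

$$\tfrac34h<\sum_j|\Pi_Vv_j|^2\le16\dim V,$$

which contradicts the definition of $h$.

Now draw $\lfloor n/b\rfloor$ disjoint minibatches uniformly at random. Each is uniformly distributed, and fewer than $h$ are bad. A uniform minibatch is thus bad with probability at most $2hb/n\le d/n$.

**Conclusion.** The subspace $V_t$ is determined before minibatch $t$ is drawn. By the strong law for bounded martingale differences, the long-run fraction of bad steps is at most $d/n$. At every other step, (2) shows that all singular values of $\Pi_{V_t}^\perp\theta_{t+1}$ are at least $\eta/2-\eta/4$. By (5),

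$$\bar N_{t+1}\le|\mathcal Y|\big(8/(\eta\lambda)\big)^k.$$

Theorem 2 with $\delta=1/n$ gives the result. ∎

## E Proof of Theorem 5

We may assume that $n$ is large and $M\le d^2$. Let $X\in\mathbb R^{n\times d}$ be the input matrix. With probability at least $1-1/n$ we have $\|X\|\le3\sqrt n$, and then $|\theta_{t+1}|\le(1-\eta\lambda)|\theta_t|+7\eta$. Every orbit therefore eventually stays in the ball of radius $R=1+8/\lambda$. Let $\Theta$ be the grid points in this ball, so that $p\le Cd\log n$. Discarding finitely many initial blocks does not affect time averages.

Take $T=\lfloor c_0d\rfloor$ for a small constant $c_0$, and put $s_*=\eta\sqrt{d/n}/128$.

Fix a state in $\Theta\times\mathcal A$ and run one block from it. Let $g_t\in\mathbb R^n$ have entries $g(a_t,\theta_t\cdot x_i,y_i)$. Define

$$V_t=\mathrm{span}(E,\theta_1,\dots,\theta_t),\qquad W_t=\mathrm{span}(g_1,\dots,g_t),\qquad s_t=|\Pi_{V_{t-1}}^\perp\theta_t|.$$

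Then $s_t^2=\Sigma_t$. Let $\mathcal F_t$ be generated by $X\Pi_E$, the labels, and $(X\theta_s,X^\top g_s,\omega_s)$ for $s<t$. It determines $\theta_t$ and $a_t$.

We use the following Gaussian conditioning fact (Bayati and Montanari, 2011; Bolthausen, 2014). Suppose a standard Gaussian matrix $X$ is observed through finitely many products $Xv$ and $X^\top w$, where each query is chosen from earlier answers and independent randomness. Let $V$ and $W$ be the spans of the two kinds of queries. Conditionally on the observations, $X$ has the law of $X_0+\Pi_W^\perp X'\Pi_V^\perp$, where $X_0$ is known and $X'$ is standard Gaussian.

**The forward pass.** Condition on $\mathcal F_t$, and write $s=s_t$ and $W=W_{t-1}$. Then $X\theta_t$ has the law of $m+s\Pi_W^\perp G$, with $m$ known and $G\sim\mathcal N(0,I_n)$. Suppose $\sigma/4\le s\le R$, and put $v=\frac14\min(1,s/\varepsilon)$. We claim that

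$$\mathbb P\big(\mathrm{dist}(g_t,W)\le v\sqrt n/8\ \big|\ \mathcal F_t\big)\le e^{-n/10}.\tag{6}$$

First consider $m+sG$ without the projection, and let $\mathbf g(\cdot)$ denote the resulting vector of derivatives. On each half-period of the ripple, $g$ is monotone with slope at least $3/\varepsilon$ in absolute value. It is therefore within $v$ of a given number on an interval of length at most $2v\varepsilon/3$. By unimodality, the suprema of a $\mathcal N(m_i,s^2)$ density over the half-periods sum to at most $2/\varepsilon+1/s$. Hence, for any $\beta\in\mathbb R^n$,

$$\mathbb P\big(|\mathbf g(m+sG)_i-\beta_i|\le v\big)\le\frac{2v\varepsilon}{3}\Big(\frac2\varepsilon+\frac1s\Big)\le\frac12.$$

The coordinates are independent. By Hoeffding's inequality, $|\mathbf g(m+sG)-\beta|>v\sqrt n/2$ except with probability $e^{-n/8}$.

Put $D(G)=\mathrm{dist}(\mathbf g(m+sG),W)$. Since $|\mathbf g|\le2\sqrt n$, a union bound over a $(v\sqrt n/4)$-net of the ball of radius $2\sqrt n$ in $W$ gives

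$$\mathbb P\big(D(G)\le v\sqrt n/4\big)\le(17/v)^Te^{-n/8}.$$

To restore the projection, let $\kappa=v\varepsilon/(80R)$ and $G_\kappa=\Pi_W^\perp G+\kappa\Pi_WG$. The density of $G_\kappa$ is at most $\kappa^{-T}$ times that of $G$. The event $|\Pi_WG|\le2\sqrt n$ has probability at least $3/4$ and is independent of $\Pi_W^\perp G$. Since $D$ is $(5R/\varepsilon)$-Lipschitz, on this event $|D(G_\kappa)-D(\Pi_W^\perp G)|\le v\sqrt n/8$. Therefore

$$\mathbb P\big(D(\Pi_W^\perp G)\le v\sqrt n/8\big)\le\frac43\Big(\frac{17}{v\kappa}\Big)^Te^{-n/8}\le n^{CT}e^{-n/8}.$$

Because $T\le c_0n/\log n$, this proves (6) for small $c_0$.

**The backward pass.** Condition also on $X\theta_t$, and let $D_t=\mathrm{dist}(g_t,W)$. Before rounding, the projection of the new iterate onto $V_t^\perp$ has the law of

$$\beta+\frac{\eta D_t}{n}\Pi_{V_t}^\perp H+\sigma\Pi_{V_t}^\perp\omega_t,$$

where $\beta$ is known and $H\sim\mathcal N(0,I_d)$ is independent of $\omega_t$. Since $\dim V_t\le d/2$, each of the events $|\Pi_{V_t}^\perp H|\le\sqrt d/2$ and $|\Pi_{V_t}^\perp\omega_t|\le1/2$ has probability at most $e^{-cd}$.

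Translating a symmetric convex set cannot increase its measure under a symmetric log-concave law (Anderson, 1955). Apply this once to $H$ and once to $\omega_t$. Except with probability $2e^{-cd}$, the displayed vector has norm at least $\max\{\eta D_t\sqrt d/(2n),\,\sigma/2\}$. Rounding moves it by at most $\sigma/4$, so

$$s_{t+1}\ge\max\{\eta D_t\sqrt d/(4n),\ \sigma/4\}.\tag{7}$$

**Persistence at all times.** Call a step $t<T$ *bad* if $|\theta_t|\le R$ and one of the following holds:

- $s_{t+1}<\sigma/4$;
- $s_t\ge\sigma/4$ and $s_{t+1}<\min(s_*,2s_t)$.

When $\sigma/4\le s_t\le R$, outside the exceptional events, (6) and (7) give

$$s_{t+1}\ge s_*\min(1,s_t/\varepsilon)\ge\min(s_*,2s_t),$$

since $\varepsilon\le s_*/2$. Each step is therefore bad with conditional probability at most $e^{-c_1d}$, for a constant $c_1>0$.

The variable $Y=c_1d\cdot\#\{\text{bad steps}\}$ thus satisfies $\mathbb Ee^Y\le2^T$. Apply Lemma 1 with $\mathcal J=\Theta\times\mathcal A$ and $\delta=1/n$. Along every orbit, the long-run fraction of bad steps is at most $C(M+d\log n)/d^2$.

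After $C\log n$ consecutive good steps within a block, we have $s_t\ge s_*$. Including the start of each block, the long-run fraction of times with $s_t<s_*$ is at most

$$C\Big(\frac{M\log n}{d^2}+\frac{\log^2n}{d}\Big).$$

At all other times, $\bar N_t\le|\mathcal Y|R/s_*\le C\sqrt{n/d}\le Cd$. Finally, $M/T\le Cd$ and $\log^2n/d\le C\sqrt{d/n}$. Theorem 2 with $\delta=1/n$ gives the result. ∎
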